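\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}
\title{Plant-Independent Near-Optimality of Sparse Packetized Predictive Control Under Bounded Disturbances and Dropouts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare sparse packetized predictive control (PPC) with the best controller that can be run over the same lossy channel. The plant is linear, reachable, single-input and of order $n$. The disturbance ranges over a compact set containing the origin, and fewer than $N$ consecutive packets are lost, where $N$ is the horizon. Performance is the worst-case ultimate bound on the state in the norm given by the state weight $Q$. The terminal weight solves the Riccati equation with zero input weight. For $\ell^2$-constrained $\ell^0$ PPC with tolerance at most $\theta Q$, $\theta<1$, we prove that the ultimate bound exceeds the optimum by a factor of at most $4n^2\exp\big(168n\sqrt\theta/(1-\sqrt\theta)^2\big)$, and at most $8n^2$ if $\theta\le1/(16n^2)$. These factors do not depend on the plant coefficients, the horizon, the disturbance set or the dropout sequence. The optimum is taken over all nonlinear, time-varying controllers, including those that know the dropouts in advance. Conversely, the worst case of the factor over plants and feasible packets is at least a constant times $n^2\exp(n\sqrt\theta/45)$. For $\theta\le1/2$ it is thus determined up to absolute constants in front and in the exponent. For $\ell^1$-$\ell^2$ PPC we obtain the factor $4n^2$, also sharp in order, with an additive term independent of the horizon.
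\end{abstract}

\section{Introduction}
A networked control system (NCS) has to reject disturbances although some of its control commands never reach the plant. Packetized predictive control (PPC) addresses this by sending a whole sequence of future inputs in each packet, on which the actuator falls back when later packets are lost. Its robust stability is studied in \cite{qn11,qn12}, and recent work on its bandwidth includes \cite{ming}.

Sparse PPC asks in addition that the packets contain many zeros. Nagahara, Quevedo and {\O}stergaard \cite{nqo} analyzed an $\ell^2$-constrained $\ell^0$ scheme and an unconstrained $\ell^1$-$\ell^2$ scheme for undisturbed plants, and delays were added in \cite{bno19}. Barforooshan, Nagahara and {\O}stergaard \cite{src} treated bounded disturbances; see also \cite{bon22}. Theorem~1 of \cite{src} is the result that we improve. It gives an ultimate bound for the $\ell^0$ scheme when the tolerance $\xi$ in the constraint lies below a plant-dependent threshold. It does not say how much better another controller could do, and its bound can exceed the optimum by an arbitrarily large factor already for plants of order two (Remark~\ref{rem:src}).

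The natural benchmark comes from $\ell^1$-optimal control \cite{dp,sha}. Even without dropouts, optimal linear state feedback for this problem can have arbitrarily high order \cite{dd}, and nonlinear feedback can be strictly better \cite{sto}. Competitive analyses of linear quadratic (LQ) control \cite{yu,gh} concern accumulated quadratic cost, and their ratios depend on the plant. Worst cases of finite-horizon LQ control over classes of plants are computed in \cite{cbh}. We are not aware of a plant-independent comparison between the ultimate bound of sparse PPC and the optimal one.

In this paper we keep the plant model, the channel model and the $\ell^0$ controller of \cite{src}. Let $\Psi$ be the worst-case ultimate bound on $\|x(k)\|_Q$ over all feasible packets, and let $\Psi^*$ be the best bound that any controller achieves for the same dropout sequence. Let $\mathcal R(n,\theta)$ be the supremum of $\Psi/\Psi^*$ over all instances of order at most $n$ with $\xi\le\theta Q$. Our main result is that, for $0<\theta<1$ and an absolute constant $c_0>0$,
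\begin{equation}\label{main}
c_0\,n^2\exp\Big(\frac{n\sqrt\theta}{45}\Big)\le\mathcal R(n,\theta)\le4n^2\exp\Big(\frac{168\,n\sqrt\theta}{(1-\sqrt\theta)^2}\Big).
\end{equation}
The first contribution is the upper bound (Theorem~\ref{th:up}), which covers every tolerance admitted in \cite{src}. The second is a bound of the same kind for the $\ell^1$-$\ell^2$ scheme with the same terminal weight (Theorem~\ref{th:l1}). The third is the lower bound (Theorem~\ref{th:low}). Its factor $n^2$ occurs for the exact $\ell^0$ minimizer at every horizon. Its exponential factor occurs for feasible packets at every horizon, and for exact minimizers when $N=1$.

Some classical ideas enter the proofs. Lemma~\ref{lem:h} is a version of the Boyd--Doyle bound on the peak gain \cite{bd}, and its dyadic part is in the spirit of Peller's theorem on trace-class Hankel operators \cite{pel}. The worst-case plant uses the standard shift realization of an inner function. The controller that outperforms PPC on that plant keeps a complex signal at constant modulus by correcting only its phase. This idea is adapted from Uchiyama's constructive proof of the Fefferman--Stein decomposition \cite{uch}. We prove these steps in the form in which they are needed.

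Section~II fixes notation, and Section~III describes the NCS and the benchmark. Sections~IV and~V treat the two sparse schemes. Section~VI constructs the worst-case example, and Section~VII concludes.

\section{Notation}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|x\|_W^2=x^\top Wx$ for $W\ge0$. The number of nonzero entries of $U$ is $\|U\|_0$. Intervals of time consist of integers, and $\|v\|_I^2=\sum_{k\in I}|v(k)|^2$. Unless stated otherwise, sequences vanish at negative times. Convolution is denoted by $*$, and $\hat v(z)=\sum_kv(k)z^k$. A function $f$ analytic near the origin has Taylor coefficients $f_k$, and $\|f\|_1=\sum_k|f_k|$. The imaginary unit is $\ii$. A Blaschke product of degree $m$ is, up to sign, a product of $m$ factors $(\alpha-z)/(1-\bar\alpha z)$ with $|\alpha|<1$. It is called real if its coefficients are real.

\section{PPC for Disturbed Linear Plants}
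The plant is
\begin{equation}\label{plant}
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad k\ge0,
\end{equation}
with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R$ and $(A,B)$ reachable. The disturbance takes values in a compact set $\mathbb W\ne\{0\}$ with $0\in\mathbb W$.

At each time the controller reads $x(k)$ and sends a packet $U=[u_0\ \dots\ u_{N-1}]^\top$. Let $t_0<t_1<\cdots$ be the times at which packets arrive, and let $t(k)$ be the last of them not exceeding $k$. The input $u(k)$ is the entry with index $k-t(k)$ of the packet sent at time $t(k)$.

\begin{assumption}\label{ass}
We have $t_0=0$ and $t_{p+1}-t_p\le N$ for all $p$.
\end{assumption}

Fix such a dropout sequence and a weight $Q>0$. The case $Q=I$ gives the Euclidean norm used in \cite{src}.

\begin{definition}
A \emph{strategy} is any family of functions that determines $u(k)$ from $w(0),\dots,w(t(k)-1)$. The \emph{optimal ultimate bound} is
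\[
\Psi^*=\inf_{\text{strategies}}\ \sup_{w}\ \limsup_{k\to\infty}\|x(k)\|_Q,\qquad x(0)=0 .
\]
\end{definition}

Every deterministic causal controller that acts through the channel is a strategy. A strategy may be nonlinear and time-varying, may use dense packets, and may be designed for the given $\mathbb W$ and the given dropout sequence. The choice $x(0)=0$ is immaterial, since a known initial state can be removed by adding a stabilizing open-loop input. Also $\Psi^*>0$, because $u(k)$ does not depend on $w(k)$.

Packets are computed from the predictions $\tilde x_0=x$, $\tilde x_{i+1}=A\tilde x_i+Bu_i$ and the cost
\[
J(x,U)=\|\tilde x_N\|_P^2+\sum_{i=1}^{N-1}\|\tilde x_i\|_Q^2 .
\]
This is the quantity $\|MU-Kx\|_2^2$ of \cite[eq.~(6)]{src}. As in \cite[Theorem~1]{src}, $P$ is the positive definite solution of
\begin{equation}\label{ric}
P=A^\top PA-A^\top PB(B^\top PB)^{-1}B^\top PA+Q .
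\end{equation}
Put
\[
\rho=B^\top PB,\qquad F=-\rho^{-1}B^\top PA,\qquad A_F=A+BF,\qquad b=\rho^{-1/2}B .
\]
Then
\begin{equation}\label{orth}
b^\top Pb=1,\qquad b^\top PA_F=0,\qquad P=Q+A_F^\top PA_F .
\end{equation}
In particular, $A_F$ is Schur stable, and for all $x\in\mathbb R^n$ and $v\in\mathbb R$,
\begin{equation}\label{energy}
\|A_Fx+bv\|_P^2=\|x\|_P^2-\|x\|_Q^2+v^2 .
\end{equation}

\section{$\ell^2$-Constrained $\ell^0$ Sparse PPC}
For a tolerance $\xi\ge0$, set $\Pi=P-Q+\xi$. The scheme of \cite{nqo,src} is
\begin{equation}\label{l0}
U(x)\in\arg\min_{U\in\upsilon(x)}\|U\|_0,\qquad \upsilon(x)=\{U:J(x,U)\le\|x\|_\Pi^2\}.
\end{equation}
Minimizers need not be unique, and greedy methods such as orthogonal matching pursuit return feasible packets that need not be minimizers. To cover all of these, we define $\Psi$ as the supremum of $\limsup_k\|x(k)\|_Q$ over all initial states, all disturbances and all choices of packets from $\upsilon(x(k))$.

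We begin with two elementary lemmas based on completing the square, as in \cite{nqo}.

\begin{lemma}\label{lem:v}
Put $v_i=\rho^{1/2}(u_i-F\tilde x_i)$. Then $J(x,U)=\|x\|_{P-Q}^2+\sum_{i=0}^{N-1}v_i^2$. Hence $U\in\upsilon(x)$ if and only if $\sum_iv_i^2\le\|x\|_\xi^2$.
\end{lemma}
\begin{proof}
We have $\tilde x_{i+1}=A_F\tilde x_i+bv_i$. Sum \eqref{energy} over $i$.
\end{proof}

\begin{lemma}\label{lem:bd}
Let $\varphi^2=\lambda_{\max}(P^{-1}\Pi)$, and let $\Upsilon$ be the maximum of $\|\sum_{j<i}A^{i-1-j}w_j\|_P$ over $1\le i\le N$ and $w_j\in\mathbb W$. If $\xi<Q$, then $\varphi<1$, and every trajectory generated by feasible packets satisfies
\begin{equation}\label{crude}
\limsup_{k\to\infty}\|x(k)\|_P\le\Upsilon/(1-\varphi).
\end{equation}
\end{lemma}
\begin{proof}
The conditions $\xi<Q$ and $\varphi<1$ are both equivalent to $\Pi<P$. Summing \eqref{energy} up to $i-1$ gives $\|\tilde x_i\|_P^2\le\|x\|_\Pi^2$ for $1\le i\le N$. Therefore $\|x(k)\|_P\le\varphi\|x(t_p)\|_P+\Upsilon$ for $t_p<k\le t_{p+1}$. Iterate over $p$.
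\end{proof}

We now write every controller in a common form. For any input sequence, define
\[
e(k)=\sum_{s=t(k)}^{k-1}A^{k-1-s}w(s),\qquad v(k)=\rho^{1/2}\big(u(k)-F(x(k)-e(k))\big).
\]
Then
\begin{equation}\label{cl}
x(k+1)=A_Fx(k)+bv(k)+w(k)-BFe(k).
\end{equation}
With $y=Q^{1/2}x$, this gives
\begin{equation}\label{dec}
y(k)=Q^{1/2}A_F^kx(0)+d(k)+(h*v)(k),
\end{equation}
where $h(0)=0$, $h(i)=Q^{1/2}A_F^{i-1}b$ for $i\ge1$, and
\[
d(k)=\sum_{s<k}Q^{1/2}A_F^{k-1-s}\big(w(s)-BFe(s)\big).
\]
The sequence $d$ is bounded and is the same for all controllers. Under PPC, $x(k)-e(k)$ is the prediction made at time $t(k)$, so $v(k)$ is the number $v_{k-t(k)}$ of the buffered packet. Thus feasible packets with $\xi\le\theta Q$ satisfy
\begin{equation}\label{budget}
\|v\|_{[t_p,t_{p+1})}^2\le\theta|y(t_p)|^2\qquad\text{for all }p .
\end{equation}

\begin{lemma}\label{lem:h}
Let $\kappa=\sum_i|h(i)|$ and $\tau_j=2^{j/2}\|h\|_{[2^j,2^{j+1})}$ for $j\ge0$. Then $1+\kappa^2\le4n^2$ and $\sum_j\tau_j\le4n$.
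\end{lemma}
\begin{proof}
Put $\bar A=P^{1/2}A_FP^{-1/2}$, $\bar b=P^{1/2}b$ and $\bar C=Q^{1/2}P^{-1/2}$. By \eqref{orth}, $\bar A^\top\bar A+\bar C^\top\bar C=I$, $|\bar b|=1$ and $\bar b^\top\bar A=0$. Hence $[\bar A\ \ \bar b]$ is a contraction, that is, $\bar A\bar A^\top+\bar b\bar b^\top\le I$.

Let $p_s=|\bar C\bar A^s|^2$ and $r_s=|\bar A^s\bar b|^2$. Telescoping the two matrix relations and taking traces gives $\sum_sp_s\le n$ and $\sum_sr_s\le n$. Moreover, $r_s$ is nonincreasing, $r_0=1$, and $|h(s+t+1)|^2\le p_sr_t$. Taking $t=s$ and $t=s+1$, we obtain from the Cauchy--Schwarz inequality that $\kappa\le n+\sqrt{n(n-1)}\le2n-\frac12$. This proves the first claim.

For $j\ge1$, take $t=2^{j-1}-1$. Then
\[
\tau_j^2\le\big(2^jr_{2^{j-1}-1}\big)\sum_{2^{j-1}\le s<3\cdot2^{j-1}}p_s .
\]
The first factors sum to at most $4n$, since $r_s$ is nonincreasing. The second factors sum to at most $2n$. As $\tau_0\le1$, we get $\sum_j\tau_j\le1+\sqrt8\,n\le4n$.
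\end{proof}

The next lemma links PPC to the benchmark. Its idea is that the disturbance may stop at any moment, so a good strategy can never afford a large value of $v$.

\begin{lemma}\label{lem:cmp}
For every disturbance, $\limsup_k|d(k)|\le4n^2\Psi^*$.
\end{lemma}
\begin{proof}
Let $\gamma>\Psi^*$, and fix a strategy for which $\limsup_k|y(k)|<\gamma$ for all disturbances.

There are a time $k_0$ and a prefix $w(0),\dots,w(k_0-1)$ such that every continuation gives $|y(k)|\le\gamma$ for all $k\ge k_0$. Otherwise every prefix could be extended to produce a further time with $|y(k)|>\gamma$. Repeating this would give one disturbance with infinitely many such times.

Changing finitely many values of $w$ changes $d$ by a sequence that tends to zero. We may therefore assume that the given disturbance starts with this prefix. Apply the strategy, and fix $k$ with $t(k)\ge k_0$. Let $w'$ equal $w$ before time $t(k)$ and vanish from then on, and mark the resulting signals with primes. Both $u(k)$ and $x(k)-e(k)$ depend only on $w(0),\dots,w(t(k)-1)$, so $v'(k)=v(k)$.

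For $s\ge k$, \eqref{cl} reads $x'(s+1)=A_Fx'(s)+bv'(s)$. By \eqref{orth},
\[
v'(k)=b^\top Px'(k+1),\qquad Px'(s)=Qx'(s)+A_F^\top Px'(s+1).
\]
Iterate the second identity. The remainder tends to zero because $x'$ is bounded and $A_F$ is Schur stable. Hence
\[
v(k)=\sum_{i\ge1}h(i)^\top y'(k+i),\qquad\text{so}\qquad|v(k)|\le\kappa\gamma .
\]
This holds for all large $k$, and \eqref{dec} gives $\limsup_k|d(k)|\le(1+\kappa^2)\gamma$. Use Lemma~\ref{lem:h} and let $\gamma$ decrease to $\Psi^*$.
\end{proof}

It remains to bound the effect of sparsification. A small-gain argument in the peak norm needs $\kappa\sqrt\theta<1$. To reach all $\theta<1$, we estimate energies on windows of dyadic length and use the fact that only few of the $\tau_j$ can be large.

\begin{lemma}\label{lem:amp}
Let $0<\theta<1$, and let $y,d,v$ be bounded sequences that satisfy $y=d+h*v$ and \eqref{budget}. Put $Y=\limsup|y(k)|$ and $D=\limsup|d(k)|$. Then
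\[
Y\le D\exp\big(168n\sqrt\theta/(1-\sqrt\theta)^2\big).
\]
\end{lemma}
\begin{proof}
Define
\[
q_j=2^{-j/2}\limsup_{K\to\infty}\|v\|_{[K-2^j,K)},\qquad
\tilde\tau_j=\sum_{i\le j}2^{(i-j)/2}\tau_i,\qquad
S_j=D+\sum_{i\ge j}\tau_iq_i .
\]
The $q_j$ are bounded and $q_j\le\sqrt2\,q_{j+1}$. By Lemma~\ref{lem:h}, $\sum_j\tilde\tau_j\le14n$. Let $h^{(i)}$ be the restriction of $h$ to $[2^i,2^{i+1})$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{pw}
\limsup_k\,(|h^{(i)}|*|v|)(k)\le\tau_iq_i,\qquad\sum_k|h^{(i)}(k)|\le\tau_i .
\end{equation}
The first bound may be summed over $i$ by dominated convergence. In particular, $Y\le S_0$.

\emph{Step 1: the influence of the past.} Fix $j$ and put $T=2^j$. In Steps 1 and 2, $o(1)$ refers to $K\to\infty$. For $s\in(K-2T,K-T]$, write
\[
y=h*(v\mathbf 1_{\ge s})+r,\qquad r=d+h*(v\mathbf 1_{<s}).
\]
We estimate $\|r\|_{[s,K]}$. By \eqref{pw}, the sequence $d$ and the pieces $h^{(i)}$ with $i\ge j$ contribute at most $\sqrt{2T}\,S_j+o(1)$. By Young's inequality, a piece with $i<j$ contributes at most $\tau_i\|v\|_{[s-2^{i+1},s)}$.

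As $s$ runs through its $T$ values, the windows $[s-2^{i+1},s)$ stay inside $[K-3T,K-T)$ and cover each time at most $2^{i+1}$ times. The average over $s$ of $\|v\|_{[s-2^{i+1},s)}^2$ is therefore at most $4\cdot2^iq_j^2+o(1)$. Hence, for each $K$, some $s$ satisfies
\[
\|r\|_{[s,K]}\le\beta+o(1),\qquad\beta=2\sqrt T\,(S_{j+1}+\tilde\tau_jq_j).
\]

\emph{Step 2: the energy in the window.} For this $s$, put $X^2=\|y\|_{[s,K)}^2+Y^2$. At most one packet that is used during $[s,K)$ arrived before $s$, and it arrived after $s-N$. Thus \eqref{budget} gives $\|v\|_{[s,K)}\le\sqrt\theta X+o(1)$. Summing \eqref{energy} from the zero state gives $\|h*(v\mathbf 1_{\ge s})\|_{[s,K]}\le\|v\|_{[s,K)}$. Therefore
\begin{equation}\label{win}
\|y\|_{[s,K]}\le\sqrt\theta X+\beta+o(1).
\end{equation}
Along a sequence of $K$ with $|y(K)|\to Y$, the left side is $X+o(1)$. This shows that $Y\le\beta/(1-\sqrt\theta)$. For general $K$ we have $X\le\|y\|_{[s,K]}+Y$, so \eqref{win} gives $X\le2\beta/(1-\sqrt\theta)^2+o(1)$. Since $[K-T,K)\subset[s,K)$, we conclude that
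\begin{equation}\label{rec}
q_j\le c\,(S_{j+1}+\tilde\tau_jq_j),\qquad c=4\sqrt\theta/(1-\sqrt\theta)^2 .
\end{equation}

\emph{Step 3: descent through the scales.} Put $G_j=\max\{S_j,q_j/(2c)\}$. If $c\tilde\tau_j\le\frac12$, then \eqref{rec} gives $q_j\le2cS_{j+1}$. Otherwise $q_j\le\sqrt2\,q_{j+1}\le2\sqrt2\,cG_{j+1}$, and $\sqrt2\le1+3c\tilde\tau_j$. In both cases,
\[
q_j/(2c)\le(1+3c\tilde\tau_j)G_{j+1},\qquad S_j=S_{j+1}+\tau_jq_j\le(1+3c\tilde\tau_j)G_{j+1}.
\]
For large $j$ the first case applies, so $G_j=S_j\to D$. Hence $Y\le G_0\le D\prod_j(1+3c\tilde\tau_j)\le De^{42cn}$.
\end{proof}

\begin{theorem}\label{th:up}
Consider the plant \eqref{plant} under Assumption~\ref{ass}. Let $Q>0$, let $P$ solve \eqref{ric}, and let $0\le\xi\le\theta Q$ with $0<\theta<1$. Then
\[
\Psi\le4n^2\exp\Big(\frac{168\,n\sqrt\theta}{(1-\sqrt\theta)^2}\Big)\Psi^* .
\]
If $\theta\le1/(16n^2)$, then $\Psi\le8n^2\Psi^*$.
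\end{theorem}
\begin{proof}
By Lemma~\ref{lem:bd} and \eqref{budget}, $y$ and $v$ are bounded. Absorb the decaying first term of \eqref{dec} into $d$. Lemma~\ref{lem:cmp} gives $D\le4n^2\Psi^*$, and Lemma~\ref{lem:amp} gives the first claim. By \eqref{budget}, $\limsup|v(k)|\le\sqrt\theta Y$. Thus $Y\le D+2n\sqrt\theta Y$, which gives the second claim.
\end{proof}

\begin{remark}\label{rem:src}
Theorem~1 of \cite{src} assumes that $\varphi_2<1$ and bounds $\limsup|x(k)|$ by $\Psi_1$, where
\[
\varphi_2=\varphi_1+\frac{\sqrt{c_1\lambda_{\max}(\xi)}}{(1-\varphi_1)\sqrt{\lambda_{\min}(P)}},\qquad
\Psi_1=\frac{\sqrt{\lambda_{\max}(P)}\,\varepsilon_N}{(1-\varphi_1)(1-\varphi_2)\sqrt{\lambda_{\min}(P)}} .
\]
Here $\varphi_1^2=1-\lambda_{\min}(QP^{-1})$, and $\varepsilon_N\ge\max_{w\in\mathbb W}|w|$ is a bound on $|w(k)-BFe(k)|$. The constant $c_1$ is at least $1$, as is seen by testing its defining Rayleigh quotient on $[0\ \dots\ 0\ 1]^\top$.

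Since $\varphi^2\le\varphi_1^2+\lambda_{\max}(\xi)/\lambda_{\min}(P)\le\varphi_2^2$, that assumption implies $\xi<Q$, and Theorem~\ref{th:up} applies. Also $\Upsilon\le\sqrt{\lambda_{\max}(P)}\,\varepsilon_N/(1-\varphi_1)$, because $A_F$ contracts the $P$-norm by the factor $\varphi_1$. So already \eqref{crude} implies the bound $\Psi_1$.

The gap can be arbitrarily large. Take $A=\big[\begin{smallmatrix}0&a\\0&0\end{smallmatrix}\big]$ with $a>0$, $B=[0\ \ 1]^\top$, $Q=I$, and let $\mathbb W$ be the unit ball. Then $P=\mathrm{diag}(1,1+a^2)$ and $1-\varphi_1\le(1+a^2)^{-1}$. The result of \cite{src} requires $\xi<(1+a^2)^{-4}I$ and gives $\Psi_1\ge(1+a^2)^{5/2}$. The zero input shows that $\Psi^*\le1+a$, and Theorem~\ref{th:up} gives $\Psi\le32(1+a)$ for all $\xi\le I/64$.
\end{remark}

\begin{remark}
The theorem cannot include $\theta=1$. Take $A=B=Q=\xi=1$ and no dropouts. A minimizer of \eqref{l0} is $U=0$ if $N=1$, and $U=[0\ \ {-x}\ \ 0\ \dots\ 0]^\top$ if $N\ge2$. The applied input is always zero, and a constant disturbance makes the state diverge.
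\end{remark}

\section{Unconstrained $\ell^1$-$\ell^2$ Sparse PPC}
For $\nu>0$, the second scheme of \cite{nqo,src} is
\begin{equation}\label{l1}
U(x)=\arg\min_U\ J(x,U)+\nu\|U\|_1 .
\end{equation}
Theorem~2 of \cite{src} takes $P$ from a Riccati equation with a positive input weight, and its bound diverges as that weight tends to zero. We keep the choice \eqref{ric}, in which the weight is zero.

\begin{theorem}\label{th:l1}
Consider the plant \eqref{plant} under Assumption~\ref{ass}, with $Q>0$ and with $P$ solving \eqref{ric}. Put $\Lambda=\rho^{-1/2}+\sum_{j\ge0}|FA_F^jb|$, which does not depend on $N$ or $\mathbb W$. Every trajectory generated by \eqref{l1} satisfies
\[
\limsup_{k\to\infty}\|x(k)\|_Q\le4n^2\Psi^*+n\nu\Lambda .
\]
\end{theorem}
\begin{proof}
In the variables of Lemma~\ref{lem:v},
\[
u_i=FA_F^ix+\rho^{-1/2}v_i+\sum_{j<i}FA_F^{i-1-j}b\,v_j .
\]
Thus $U$ is an invertible affine function of $(v_i)$, and $\|U\|_1$ is $\Lambda$-Lipschitz in each $v_i$. The objective is $\sum_iv_i^2+\nu\|U\|_1$ plus a constant, so its minimizer satisfies $2|v_i|\le\nu\Lambda$. Apply \eqref{dec}, Lemma~\ref{lem:cmp} and $\kappa\le2n$.
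\end{proof}

\section{Worst-Case Example}
We now construct plants on which the bounds above are attained in order. Throughout this section no packets are lost, which is consistent with Assumption~\ref{ass} for every $N$. The first lemma produces a plant from prescribed transfer functions.

\begin{lemma}\label{lem:real}
Let $\cB=p_0/q$ be a real Blaschke product of degree $n-1$, written in lowest terms. Let $f=p/q$, where $p$ is a real polynomial of degree at most $n-1$. There are a reachable pair $(A,B)$ of order $n$ with $A$ Schur stable, vectors $\mathbf f,\mathbf c$, and a matrix $Q_1>0$ with the following properties.
\begin{enumerate}
\item If $x(0)=0$ and $w(k)=\omega(k)\mathbf f$, then $\eta=\mathbf c^\top x$ satisfies $\hat\eta=z(f\hat\omega+\cB\hat u)$.
\item For $Q=\mathbf c\mathbf c^\top+\epsilon Q_1$ with $\epsilon>0$, we have $F=0$. Moreover, $\rho\to1$ as $\epsilon\to0$.
\end{enumerate}
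\end{lemma}
\begin{proof}
As the state space, take all real polynomials of degree at most $n-1$ divided by $q$. Give it the $\ell^2$ inner product of Taylor coefficients and choose an orthonormal basis. Set
\[
Ag=(g-g(0))/z,\qquad B=\cB,\qquad\mathbf f=f,\qquad\mathbf c^\top g=g(0).
\]
Then $A$ is Schur stable, $\mathbf c^\top A^kg=g_k$ and $I-A^\top A=\mathbf c\mathbf c^\top$. This gives the first property. The transfer function $z\cB$ has McMillan degree $n$, so the realization is minimal and hence reachable.

We have $|B|=1$. The inner product of $Ag$ with $\cB$ is the mean of $g/(z\cB)$ over the unit circle. That function is analytic on and outside the circle and vanishes at infinity, so its mean is zero. Thus $B^\top A=0$.

Let $X-A^\top XA=I$ and $E=I-BB^\top$, so that $EA=A$. Put $P_1=EXE+\gamma BB^\top$ and $Q_1=P_1-A^\top P_1A$. Then $B^\top P_1A=0$ and $Q_1=EXE-A^\top XA+\gamma BB^\top$. On $B^\perp$ the quadratic form of $Q_1$ is that of $I$, so $Q_1>0$ for large $\gamma$. Now $P=I+\epsilon P_1$ satisfies $B^\top PA=0$ and $P-A^\top PA=Q$. It therefore solves \eqref{ric}, with $F=0$ and $\rho=1+\epsilon\gamma$.
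\end{proof}

The next lemma supplies the controller with which PPC will be compared. Fix $m\ge1$. For an integer $L$, define
\begin{equation}\label{zeros}
\mu=1+\ii,\qquad T_j=2L^j\quad(0\le j\le m),\qquad\alpha_j=-\ii e^{-\mu/T_j}\quad(1\le j\le m).
\end{equation}
In Lemma~\ref{lem:int} and Theorem~\ref{th:low}, $o(1)$ refers to $L\to\infty$ with $m$ fixed, uniformly in time and in the disturbance.

\begin{lemma}\label{lem:int}
There is an absolute constant $C_0$ such that the following holds for each $m$, all sufficiently large $L$, and all complex $\sigma_1,\dots,\sigma_m$ of modulus at most one. To each real sequence $\omega$ with $|\omega|\le1$ one can assign a real sequence $\chi$ such that $\chi(k)$ depends only on $\omega(0),\dots,\omega(k-1)$ and
\[
|\chi(k)|\le C_0,\qquad\chi(k)+\chi(k-2)=o(1),\qquad\hat\chi(\alpha_j)=\sigma_j\hat\omega(\alpha_j)\quad(1\le j\le m).
\]
The $o(1)$ term is uniform in the $\sigma_j$.
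\end{lemma}
\begin{proof}
Let $\delta\in(0,1)$ be a small absolute constant, to be fixed in the course of the proof. The letters $C,C_1$ denote absolute constants that do not depend on $\delta$.

A \emph{$j$-block} is an interval $[pT_j,(p+1)T_j)$. The operator $E_j$ replaces a sequence by its averages over $j$-blocks. If $a$ is constant on $j$-blocks, then $a[p]$ is its value on the $p$th one, and $\nabla a[p]=a[p]-a[p-1]$.

\emph{Step 1: construction.} We choose real sequences $\phi_j$, $1\le j\le m$, with $\phi_j$ constant on $(j-1)$-blocks, and set
\[
\Phi=\exp\Big(\ii\sum_j\phi_j\Big),\qquad\chi(k)=\frac2\delta\,\mathrm{Re}\big(\ii^k(\Phi(k)-1)\big).
\]
Then $|\chi|\le C_0:=4/\delta$. With $\Omega(k)=\delta(-\ii)^k\omega(k)$, we have
\[
\delta(\chi(k)-\sigma_j\omega(k))\alpha_j^k=e^{-\mu k/T_j}X_j(k),\qquad X_j=\Phi-1+(-1)^k(\bar\Phi-1)-\sigma_j\Omega .
\]
The interpolation conditions therefore follow if we keep
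\[
Z_j[p]=\frac1{T_j}\sum_{k<pT_j}e^{\mu(p-k/T_j)}X_j(k)
\]
bounded in $p$. Define the following sequences, all constant on $j$-blocks:
\begin{gather*}
G_j=e^{\ii\sum_{l>j}\phi_l},\qquad g_j=E_je^{\ii\sum_{l\le j}\phi_l},\qquad\bar g_j=E_jg_{j-1},\qquad\Omega_j=E_j\Omega,\\
V_j=E_j|g_{j-1}-\bar g_j|^2,\qquad V_j'=E_j|\Omega_{j-1}-\Omega_j|^2,\qquad\Delta_j=G_j\bar g_j-1-\sigma_j\Omega_j .
\end{gather*}
The bar in $\bar g_j$ denotes an average. Note that $g_0=1$, $|g_j|\le1$ and $g_j=E_j(g_{j-1}e^{\ii\phi_j})$. At $p=-1$ we set $G_j=g_j=\bar g_j=1$ and $\Omega_j=\Delta_j=0$. Finally, put
\[
\varepsilon_j[p]=Z_j[p]+\Delta_j[p-1]/\mu .
\]
This number is known at the start of the $p$th $j$-block, and $\varepsilon_j[0]=0$. It suffices to keep it bounded.

The functions $1$, $\mathrm{Re}\,e^{-\mu t}$ and $\mathrm{Im}\,e^{-\mu t}$ are linearly independent. Hence there are smooth real functions $\psi_1,\psi_2$ on $[0,1]$ that vanish at the endpoints, have mean zero, and satisfy $\int_0^1e^{-\mu t}\psi_1\,dt=1$ and $\int_0^1e^{-\mu t}\psi_2\,dt=\ii$. At the start of the $p$th $j$-block, put $\zeta=\ii\varepsilon_j[p]/G_j[p]$ if $|\varepsilon_j[p]|\le1$, and $\zeta=0$ otherwise. On the $(j-1)$-block with index $s\in\{0,\dots,L-1\}$ inside it, set
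\[
\phi_j=(\mathrm{Re}\,\zeta)\,\psi_1(s/L)+(\mathrm{Im}\,\zeta)\,\psi_2(s/L).
\]
When several blocks start together, treat larger $j$ first. This rule is strictly causal.

We have $|\phi_j|\le C|\varepsilon_j|$ and $E_j\phi_j=o(1)$. Each $\phi_j$ starts at zero and changes by at most $C/L$ per time step, also across block boundaries. Consequently $\nabla G_j=o(1)$ and $\chi(k)+\chi(k-2)=o(1)$.

\emph{Step 2: one block.} Since $\Phi$ is constant on $0$-blocks, $E_0$ annihilates $(-1)^k(\bar\Phi-1)$. Thus $E_{j-1}X_j=\Delta_j+\ii G_j\phi_j+r_j$, where
\[
r_j=G_j(g_{j-1}-\bar g_j)-\sigma_j(\Omega_{j-1}-\Omega_j)+G_j\big(g_{j-1}(e^{\ii\phi_j}-1)-\ii\phi_j\big).
\]
On the $p$th $j$-block, put $t=k/T_j-p$. Then $e^{-\mu}Z_j[p+1]=Z_j[p]+E_j(e^{-\mu t}X_j)$. Replacing $X_j$ by $E_{j-1}X_j$ here costs $o(1)$. Also $E_je^{-\mu t}=(1-e^{-\mu})/\mu+o(1)$. If $|\varepsilon_j[p]|\le1$, the choice of $\zeta$ gives $E_j(e^{-\mu t}\ii G_j\phi_j)=-\varepsilon_j[p]+o(1)$. In that case,
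\[
e^{-\mu}\varepsilon_j[p+1]=\nabla\Delta_j[p]/\mu+E_j(e^{-\mu t}r_j)+o(1).
\]

Suppose that $|g_{j-1}-1|\le\delta$ at all times. The last term of $r_j$ then has modulus at most $\delta|\phi_j|+\phi_j^2/2$. As long as $|\varepsilon_j[p]|\le1$, we obtain
\begin{equation}\label{eps}
|\varepsilon_j[p+1]|\le C_1\Big(|\nabla\bar g_j|+|\nabla\Omega_j|+\sqrt{V_j}+\sqrt{V_j'}+\delta|\varepsilon_j|+|\varepsilon_j|^2\Big)[p]+o(1).
\end{equation}
The first four terms add up to at most $6\delta$. For small $\delta$ and large $L$, induction on $p$ therefore gives
\begin{equation}\label{epsb}
|\varepsilon_j|\le8C_1\delta\le1\qquad\text{at all times}.
\end{equation}
Moreover, $g_j-\bar g_j=E_j\big(g_{j-1}(e^{\ii\phi_j}-1)\big)$ and $E_j\phi_j=o(1)$. Hence
\begin{equation}\label{second}
|g_j-\bar g_j|\le C\big(\sqrt{V_j}\,|\varepsilon_j|+|\varepsilon_j|^2\big)+o(1)\le C\delta|\varepsilon_j|+o(1).
\end{equation}

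\emph{Step 3: induction over the scales.} It remains to prove that $|g_J-1|\le\delta$ for every $J\le m$. This holds for $J=0$. Assume that it holds for all smaller indices, so that \eqref{eps}--\eqref{second} hold for $j\le J$. Let $\av{\cdot}$ denote the time average over one $J$-block, and put
\[
\mathcal A=\sum_{j=1}^J\av{|\varepsilon_j|^2},\qquad\mathcal V=\sum_{j=1}^J\av{V_j},\qquad\mathcal S=\sum_{j=1}^J\av{|g_j-\bar g_j|}.
\]
The sum $\sum_{j\le J}\av{V_j'}$ telescopes to $\av{|\Omega_0|^2}-\av{|\Omega_J|^2}\le\delta^2$.

Let $j<J$. All but a fraction $1/L$ of the pairs of consecutive $j$-blocks lie in a common $(j+1)$-block. Therefore
\[
\av{|\nabla g_j|^2}\le4\av{V_{j+1}}+o(1),\qquad\av{|\nabla\Omega_j|^2}\le4\av{V_{j+1}'}+o(1).
\]
Square \eqref{eps}, use \eqref{second} to replace $\bar g_j$ by $g_j$, and average. The $J$-block contains at least $L$ of the $j$-blocks, so shifting $p$ by one changes an average by $o(1)$. We obtain
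\[
\av{|\varepsilon_j|^2}\le C\av{V_j+V_{j+1}+V_j'+V_{j+1}'}+C\delta^2\av{|\varepsilon_j|^2}+o(1).
\]
Sum over $j<J$, and use \eqref{epsb} for $j=J$. For small $\delta$, this gives $\mathcal A\le C(\delta^2+\mathcal V)+o(1)$. The first inequality in \eqref{second} gives $\mathcal S\le C(\mathcal A+\mathcal V)+o(1)$.

Next, $\av{V_j}=\av{|g_{j-1}-1|^2}-\av{|\bar g_j-1|^2}$ and $g_0=1$. Hence
\[
\mathcal V\le\sum_{j=1}^{J-1}\av{|g_j-1|^2-|\bar g_j-1|^2}\le2\delta\mathcal S .
\]
Together, these three estimates give $\mathcal S\le C\delta^2+C\delta\mathcal S+o(1)$. Thus $\mathcal S\le\delta$ if $\delta$ is a sufficiently small absolute constant and $L$ is large. Since $\av{\bar g_j}=\av{g_{j-1}}$, we have $g_J-1=\sum_{j\le J}\av{g_j-\bar g_j}$ on the block, and so $|g_J-1|\le\delta$. This completes the induction. Now \eqref{epsb} holds for every $j$, which proves the lemma.
\end{proof}

The last lemma shows how deviations within the tolerance can build on one another.

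\begin{lemma}\label{lem:stairs}
Let $m\ge1$, $0<\theta<1$ and $\lambda=1+\sqrt\theta/8$. There are a real Blaschke product $\cB_0$ of degree $m$, an integer $k_1$, and a real sequence $\bar u$ supported on $[-k_1,-1]$ such that
\[
\bar\eta(k)=1+\sum_{t\ge0}(\cB_0)_t\,\bar u(k-1-t)
\]
satisfies $\bar\eta(0)\ge\lambda^{m+1}$. Moreover, $\bar\eta(k)\ge\frac12$ and $|\bar u(k)|\le\frac12\sqrt\theta\,\bar\eta(k)$ for $-k_1\le k\le-1$.
\end{lemma}
\begin{proof}
For a large integer $M$, let $\cB_0=\prod_{j=1}^m(a_j-z)/(1-a_jz)$ with $a_j=1-M^{-2j}$. Its step response $s(t)$ has generating function $\cB_0/(1-z)$. By partial fractions, for $t\ge0$,
\[
s(t)=(-1)^m+\sum_jc_ja_j^t,\qquad c_j=(1+a_j)\prod_{l\ne j}\frac{a_la_j-1}{a_j-a_l}.
\]
As $M\to\infty$, $c_j\to2(-1)^{j-1}$. Hence $s(t)$ differs from $1+2\sum_j(-1)^j(1-a_j^t)$ by an amount that tends to zero uniformly in $t\ge0$. The numbers $1-a_j^t$ lie in $[0,1]$ and decrease in $j$. For large $M$ we therefore have $|s(t)|\le2$ for all $t$, and
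\[
(-1)^ls(t)\ge\tfrac12\qquad\text{for }\tfrac12M^{2l+1}\le t\le M^{2l+1},\quad0\le l\le m .
\]

Put $k_1=M^{2m+1}$ and $H_l=\frac14\sqrt\theta\lambda^{m-l}$. For $k\le-1$, set
\[
\bar u(k)=\sum_{l=0}^m(-1)^lH_l\mathbf 1\{k\ge-M^{2l+1}\}.
\]
Then $\bar\eta(k)=1+\sum_l(-1)^lH_ls(k-1+M^{2l+1})$ for $k\le0$. Given $k\in[-k_1,-1]$, let $l$ be the least index with $k\ge-M^{2l+1}$. The sum defining $\bar u(k)$ alternates with decreasing terms, so $|\bar u(k)|\le H_l$. Also,
\[
\bar\eta(k)\ge1+\tfrac12\sum_{l'>l}H_{l'}-2H_l=\lambda^{m-l}-2H_l\ge\tfrac12\lambda^{m-l}.
\]
This gives the two inequalities on $[-k_1,-1]$. Finally, $\bar\eta(0)\ge1+\frac12\sum_lH_l=\lambda^{m+1}$.
\end{proof}

\begin{theorem}\label{th:low}
There is an absolute constant $c_0>0$ with the following property. For every $n\ge6$ and $0<\theta<1$ there are a reachable single-input plant of order at most $n$ and a segment $\mathbb W$ centered at the origin such that, with $Q=I$, $\xi=\theta I$ and no dropouts, the following hold for every $N$.
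\begin{enumerate}
\item[(a)] The problems \eqref{l0} and \eqref{l1} have unique minimizers, and each gives a worst-case ultimate bound of at least $c_0n^2\Psi^*$.
\item[(b)] $\Psi\ge c_0n^2\exp(n\sqrt\theta/45)\,\Psi^*$.
\end{enumerate}
For $N=1$ there is also such a plant on which the bound in (b) is reached by a trajectory that uses only exact minimizers of \eqref{l0}, with time-dependent tie-breaking.
\end{theorem}
\begin{proof}
A change of state coordinates turns any $Q>0$ into $I$, so we may use a general $Q$ and $\xi=\theta Q$.

\emph{Step 1: the plant.} Let $m=\lfloor(n-2)/4\rfloor$, and fix $\cB_0$ and $\bar u$ from Lemma~\ref{lem:stairs}. For large $L$, let $\mathcal Z$ consist of the $2m$ distinct points $\alpha_j,\bar\alpha_j$ from \eqref{zeros}. Put
\[
\cB_1(z)=\prod_{\alpha\in\mathcal Z}\frac{\alpha-z}{1-\bar\alpha z},\qquad f^{(1)}(z)=z\cB_1(z)\sum_{\alpha\in\mathcal Z}\frac{1-|\alpha|}{z-\alpha}.
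\]
Apply Lemma~\ref{lem:real} with $\cB=z\cB_0(-z^2)\cB_1$ and $f=z\cB_0(-z^2)f^{(1)}$. The plant has order $4m+2\le n$. Take $\mathbb W=[-1,1]\mathbf f$ and $Q=\mathbf c\mathbf c^\top+\epsilon Q_1$, where $\epsilon$ is chosen small after $L$. Then $\|x\|_Q\ge|\eta|$, and from $x(0)=0$,
\begin{equation}\label{io}
\hat\eta=z^2\cB_0(-z^2)\big(f^{(1)}\hat\omega+\cB_1\hat u\big).
\end{equation}

\emph{Step 2: the optimum is bounded.} Let $\sigma_j=f^{(1)}(\alpha_j)$. By the Schwarz--Pick inequality, $|\sigma_j|\le(1-|\alpha_j|)|\cB_1'(\alpha_j)|\le1$. Take $\chi$ from Lemma~\ref{lem:int}, and define $u$ by
\[
\hat u=(\hat\chi-f^{(1)}\hat\omega)/\cB_1 .
\]
Since $\cB_1(0)\ne0$ and $f^{(1)}(0)=0$, the input $u(k)$ depends only on $\omega(0),\dots,\omega(k-1)$. It is thus a strategy.

The numerator has bounded real coefficients and vanishes on $\mathcal Z$. If a power series $g$ has bounded coefficients and $g(\alpha)=0$ with $|\alpha|<1$, then $g/(z-\alpha)$ has the bounded coefficients $\sum_{t\ge0}\alpha^tg_{k+1+t}$. Hence $u$, and with it $x$, is bounded uniformly in $\omega$ by a constant independent of $\epsilon$. By \eqref{io} and $\chi(k)+\chi(k-2)=o(1)$,
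\[
\eta(k+2)=\sum_t(\cB_0)_t(-1)^t\chi(k-2t)=\cB_0(1)\chi(k)+o(1).
\]
As $|\cB_0(1)|=1$, we obtain $\Psi^*\le2C_0$ for large $L$ and small $\epsilon$.

\emph{Step 3: the response to the zero input is large.} For $0\le l\le m$, let $s_l=1/(T_l\sqrt L)$ and $z_l=-\ii e^{-s_l}$. At $z_l$, the factor of $\cB_1$ that belongs to $\alpha_j$ is asymptotic to $-\ii(s_l-\mu/T_j)/(s_l+\bar\mu/T_j)$. It tends to $-1$ if $j\le l$ and to $-\ii$ if $j>l$. The factor that belongs to $\bar\alpha_j$ tends to $\ii$. Hence $\cB_1(z_l)\to(-\ii)^l$.

Similarly, $(1-|\alpha|)/(z_l-\alpha)$ tends to $\ii/\mu$ if $\alpha=\alpha_j$ with $j\le l$, and to zero for all other $\alpha\in\mathcal Z$. Therefore $f^{(1)}(z_l)\to l(-\ii)^l/\mu$. The factor $z_l\cB_0(-z_l^2)$ tends to a constant of modulus one that does not depend on $l$.

The points $z_l$ lie in order on one radius, so $\sum_l|z_l^k-z_{l-1}^k|\le1$ for every $k$. It follows that, for large $L$,
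\[
\|f\|_1\ge\sum_{l=1}^m|f(z_l)-f(z_{l-1})|=\sum_{l=1}^m\frac{|\ii l+l-1|}{\sqrt2}+o(1)>\frac{m^2}3 .
\]
Let $\eta_0$ be the output for $u=0$. We can choose $K>2k_1$ and a sign pattern $\omega$ on $[0,K)$ such that $D:=\eta_0(K)>m^2/3$.

Because $F=0$, the packet $U=0$ minimizes $J(x,\cdot)$. It is thus the unique minimizer of both \eqref{l0} and \eqref{l1}. Repeating the pattern $\omega$ with long pauses gives $\limsup\|x(k)\|_Q\ge m^2/3$. Since $m\ge n/9$, this proves (a).

\emph{Step 4: amplification.} Each Blaschke factor has $\|\cdot\|_1\le3$. For $\alpha\in\mathcal Z$,
\[
\big\|(1+z^2)/(1-\bar\alpha z)\big\|_1\le2+|1+\alpha^2|/(1-|\alpha|),
\]
which stays bounded as $L\to\infty$. Since $1-|\alpha|=o(1)$, it follows that $\|(1+z^2)f\|_1=o(1)$. Hence $\eta_0(K-2p)=(-1)^pD+o(1)$ for $0\le p\le k_1$. Also, $\cB_1(0)\to1$ and the coefficients of $\cB_1$ have unit $\ell^2$ norm, so all its other coefficients tend to zero.

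Apply the input
\[
u(K-2p)=(-1)^{p-1}D\,\bar u(-p),\qquad1\le p\le k_1,
\]
and $u=0$ at all other times. Since $k_1$ is fixed, \eqref{io} gives
\[
\eta(K-2p)=(-1)^pD\big(\bar\eta(-p)+o(1)\big),\qquad0\le p\le k_1 .
\]
By Lemma~\ref{lem:stairs}, for large $L$ and small $\epsilon$ we have $\eta(K)>\frac12D\lambda^{m+1}$, and $\rho\,u(k)^2<\theta\eta(k)^2$ whenever $u(k)\ne0$. By Lemma~\ref{lem:v} and $F=0$, the packets $[u(k)\ 0\ \dots\ 0]^\top$ are feasible.

Now pad $(\omega,u)$ with zeros, repeat it periodically, and start the plant on the resulting periodic orbit. Since $A$ is Schur stable, the finitely many strict inequalities above persist if the period is long enough. Thus $\Psi\ge m^2\lambda^{m+1}/6$. As $m+1\ge n/5$ and $\lambda\ge e^{\sqrt\theta/9}$, this proves (b).

\emph{Step 5: exact minimizers.} Let $N=1$. The periodic orbit is a finite set, so there is a row vector $K_0$ with $\rho(K_0x)^2>\theta\|x\|_Q^2$ at each of its nonzero points. Replace $A$ by $A+BK_0$ and $u$ by $u-K_0x$. This preserves reachability, $P$, $\Psi^*$, the orbit and the feasibility of the packets, and it changes $F$ to $-K_0$. At every nonzero point of the orbit, $U=0$ is now infeasible, so every feasible packet has $\|U\|_0=1$ and is a minimizer. At $x=0$ the only feasible packet is zero.
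\end{proof}

\begin{remark}
Since $\mathcal R(n,\theta)\ge1$, decreasing $c_0$ extends the lower bound in \eqref{main} to $n\le5$. Theorems~\ref{th:up} and~\ref{th:low} thus prove \eqref{main}. For $\theta\le1/2$, it follows that $\mathcal R(n,\theta)$ is of order $n^2$ exactly when $\theta=O(n^{-2})$, and that it is polynomial in $n$ exactly when $\theta=O(n^{-2}\log^2n)$. Enlarging $\mathbb W$ by a scalar in Theorem~\ref{th:low}(a) makes the additive term of Theorem~\ref{th:l1} negligible, so the order of its factor $4n^2$ is also sharp.
\end{remark}

\section{Conclusion}
For reachable single-input plants with bounded disturbances and bounded dropouts, $\ell^0$ sparse PPC with the terminal weight \eqref{ric} and $\xi\le\theta Q$, $\theta<1$, is optimal up to a factor that depends only on $n$ and $\theta$. For $\theta\le1/2$, the worst case of this factor over feasible packets is $n^2\exp(\Theta(n\sqrt\theta))$ up to absolute constants. The choice $\xi=Q/(16n^2)$ needs no further tuning and guarantees the factor $8n^2$ for every horizon and every admissible dropout sequence. The $\ell^1$-$\ell^2$ scheme has a factor of the same order, with an additive term proportional to $\nu$.

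We have not optimized the constants or determined the growth of $\mathcal R(n,\theta)$ as $\theta\to1$. We also leave open whether a particular solver, such as orthogonal matching pursuit, avoids the exponential factor.

\end{document}
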